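\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\cg}{\mathsf{cg}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bkt}[2]{\langle #1, #2 \rangle}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Local Contextual Recommendation and a Phase Transition\\ in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local contextual recommendation, a learner proposes a short list of actions to a user with a hidden linear utility on $\R^d$, and the user reveals some action that is no worse than anything on the list. The known regret bounds are linear in the number of available actions. We ask what can be achieved when that number is unbounded.

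We show that with two recommendations per round, the minimax regret over $T$ rounds is bounded for $d\le4$ and equals $\Theta(T^{(d-4)/(d-2)})$ for $d\ge4$, with constants independent of $d$. For fixed $d\ge4$, lists of size $H\ge2$ and at most $A\ge2H$ actions per round, it is
\[
\Theta_d\Big(H^{-2/(d-1)}+\min(A,HT)^{(d-4)/(d-2)}/H\Big).
\]
Finally, with two recommendations, randomization changes the growth rate in exactly one dimension: deterministic learners match the rates above when $d\ne4$, but their minimax regret is $\Theta(\log T)$ when $d=4$. Our algorithms combine cutting planes with ideas from the approximation of convex bodies by polytopes.
\end{abstract}

\section{Introduction}

Suppose that a navigation app shows a commuter two routes each morning. She compares them with the route she usually drives and takes the best of the three. When she keeps her usual route, the app learns that its suggestions were no better. It does not learn whether a better route exists, because she never looked. There are far too many routes to try them all, but each is described by a few features, such as time, distance and tolls. Is a small number of features enough for the app to find her best route quickly?

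Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme and Schneider \cite{GGKMPS} introduced a model for this situation, \emph{local contextual recommendation}. The user's utility is given by a hidden vector $w^*\in\R^d$. In round $t$ the learner sees a set $\X_t\subseteq\R^d$ of at most $A$ actions and recommends a list $L_t\subseteq\X_t$ of at most $H$ of them. The user then reveals any action of $\X_t$ that is at least as good as every action in $L_t$. The regret is
\[
\mathrm{Reg}=\sum_{t=1}^T\Big(\max_{x\in\X_t}\bkt{x}{w^*}-\max_{x\in L_t}\bkt{x}{w^*}\Big).
\]

They turn a cutting-plane algorithm with regret $\rho$ into a learner with regret $O(\rho A/(H-1))$ by filling the list with uniformly random actions. With the recent optimal cutting-plane algorithm of Gupta et al.\ \cite{Gupta}, this gives $O(\sqrt d\,A/H)$, which is the best bound we know of. They also prove a lower bound of $2^{\Omega(d)}$.

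These results say little about few features and many actions. The upper bound is trivial once $A\ge HT$, and the lower bound is a constant when $d$ is fixed. If the user always reveals her \emph{optimal} action, the regret can be bounded independently of both $A$ and $T$ in every dimension. In this paper we ask whether this remains true under local feedback. We show that it does precisely when $d\le4$, and we determine the minimax regret in all higher dimensions.

\subsection{Local feedback and polytope approximation}

The following informal picture explains the threshold. Suppose the learner recommends $x$, and the user keeps returning $x$ unless she is shown something strictly better. The utility vectors for which $x$ is optimal form a convex cone. Each other action $y$ tests whether $w^*$ lies in the halfspace $\{w:\bkt{y-x}{w}>0\}$ outside this cone. To check that $x$ is within $\delta$ of optimal, the learner has to approximate the cone by such halfspaces.

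Only the direction of $w^*$ matters, so the relevant boundary has dimension $d-2$. If it is curved, one halfspace handles a cap of radius about $\sqrt\delta$, and about $\delta^{-(d-2)/2}$ tests are needed. The learner loses $\delta$ per test, for a total of $\delta^{-(d-4)/2}$. Small errors are therefore cheap to find when $d<4$ and expensive when $d>4$. The work lies in matching this estimate when the action sets change adversarially, when errors occur at all scales, and when the user may return actions that hide the outcome of a test.

\subsection{Our results and techniques}

Let $R_d(T,H,A)$ be the minimax expected regret when $w^*$ and all actions lie in the unit ball. We write $A=\infty$ when the action sets are finite but of unrestricted size. Our first result is uniform in the dimension.

\begin{theorem}\label{thm:main}
For all $d\ge4$, $T\ge1$ and $2\le H\le2^{d^2}$,
\[
R_d(T,H,\infty)=\Theta\big(T\,(HT)^{-2/(d-2)}\big),
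\]
with absolute constants. In particular $R_d(T,2,\infty)=\Theta(T^{(d-4)/(d-2)})$.
\end{theorem}

Lower-dimensional instances embed in $\R^4$, so the regret is $O(1)$ for every $d\le4$. In fixed dimension we determine the dependence on all the other parameters.

\begin{theorem}\label{thm:all}
Fix $d\ge4$. For all $T\ge1$, $H\ge2$ and $2H\le A\le\infty$,
\[
R_d(T,H,A)=\Theta_d\left(H^{-2/(d-1)}+\frac{\min(A,HT)^{(d-4)/(d-2)}}{H}\right).
\]
If the learner is charged for one designated action of its list instead of the best one, the same formula holds with the first term replaced by $1$.
\end{theorem}

Thus linear dependence on $A$ is not optimal in any fixed dimension. One randomized algorithm, which knows neither $T$ nor $A$, gives all the upper bounds in both theorems. Our last result shows when its randomness is needed.

\begin{theorem}\label{thm:det}
Let $H=2$, $A=\infty$ and $T\ge2$. The minimax regret of deterministic learners that know $T$ is $O(1)$ for $d\le3$, $\Theta(\log T)$ for $d=4$, and $\Theta_d(T^{(d-4)/(d-2)})$ for $d\ge5$.
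\end{theorem}

These are statements about regret, and we make no claims about running time.

As in \cite{GGKMPS}, our first recommendation $x_t$ is a best response to the query of a cutting-plane algorithm, and the other recommendations try to force the user to supply a cut. To choose them, we project a random point onto the cone generated by the differences $x-x_t$ and recommend one of the generators of the projection. If $x_t$ has loss $\delta$, this finds a better action with probability at least $c^d\delta^{(d-2)/2}$, however many actions there are.

Used directly, this estimate loses a logarithmic factor, because about $\log(1/\delta)$ cuts may be needed. We remove the loss by showing that exploration becomes polynomially more efficient as the knowledge set becomes thin. The costs of successive cuts then form a geometric series. The outcome is that the $(d-2)/2$-th powers of the losses have bounded expected sum (Theorem~\ref{thm:moment}).

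Derandomizing with exponential weights brings a logarithm back, and in dimension four we show that it cannot be avoided. In the other dimensions we use a different algorithm. It sorts candidate utility vectors into queues by the volumes of their Macbeath regions and tests the candidates of each queue in order of arrival. A packing argument in the knowledge cone and its dual bounds the waiting time.

\subsection{Related work}

Contextual recommendation with optimal feedback is also known as online inverse linear optimization. Logarithmic regret was obtained in \cite{BFL,GGKMPS,STBO}, and \cite{GGKMPS} also gave the horizon-independent bound $\exp(O(d\log d))$. This was improved to $O(d)$ by Dewasurendra \cite{Dew} and Cai et al.\ \cite{Cai}, and to the optimal $O(\sqrt d)$ by Sakaue \cite{Sak} and, in polynomial time, by Gupta et al.\ \cite{Gupta}. Several works allow suboptimal feedback \cite{STBO,Sak2}, but they either compare with the action the user took or pay for her suboptimality. In our lower bounds she takes the same suboptimal action for a long time. Coactive learning \cite{SJ} assumes that her action closes a fixed fraction of the gap to the optimum, up to slack terms that enter the regret. We assume nothing of this kind, so the learner must explore, much as in apple tasting \cite{HLL}.

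Projecting points onto a convex set in order to approximate it is the method of Dudley \cite{Dud} and Bronshteyn and Ivanov \cite{BI}. Our sampler is a randomized version of it for cones. Thin bodies are known to admit smaller approximations, and Arya and Mount \cite{AM} give optimal volume-sensitive bounds. We need only a weak form of this fact, but we need it at all scales at once and with constants $c^d$, so we prove it directly. The count in Lemma~\ref{lem:packing} follows the primal--polar approach to Macbeath regions of Arya, Arya, da Fonseca and Mount \cite{AAFM}.

\section{Model and preliminaries}

Let $\B$ be the Euclidean unit ball and $\kappa_n$ the volume of the unit ball of $\R^n$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O_d$, $\Omega_d$ and $\Theta_d$ depend only on $d$. Throughout,
\[
\beta=(d-2)/2 .
\]

\paragraph{Local contextual recommendation.} A vector $w^*\in\B$ is fixed in advance. In round $t$ an adversary who knows the past chooses a nonempty finite set $\X_t\subseteq\B$ with $\abs{\X_t}\le A$. The learner chooses a list $L_t\subseteq\X_t$ with $\abs{L_t}\le H$ and designates an action $x_t\in L_t$. The adversary sees the list and returns any $z_t\in\X_t$ with $\bkt{z_t}{w^*}\ge\max_{x\in L_t}\bkt{x}{w^*}$. We write $\BR_t(w)=\arg\max_{x\in\X_t}\bkt xw$ and
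\[
\delta_t(w)=\max_{x\in\X_t}\bkt{x-x_t}{w},\qquad
\delta_t=\delta_t(w^*),\qquad
\ell_t=\max_{x\in\X_t}\bkt{x}{w^*}-\max_{x\in L_t}\bkt{x}{w^*}.
\]
The regret is $\sum_t\ell_t$, and the regret of the designated actions is $\sum_t\delta_t$. We have $0\le\ell_t\le\delta_t\le2$, and the function $\delta_t(\cdot)$ is $2$-Lipschitz. Normalizing a nonzero $w^*$ preserves the legal responses and can only increase the losses, so in upper bounds we assume $\norm{w^*}=1$.

\subsection{Convex geometry preliminaries and notation}

We use the following known facts about a convex body $K\subseteq\R^n$ with centroid $\cg(K)$. See \cite{Sch} for background.

\begin{enumerate}
\item[(F1)] A halfspace with $\cg(K)$ on its boundary contains at most a $1-1/e$ fraction of the volume of $K$ (Gr\"unbaum \cite{Gru}).
\item[(F2)] $K$ contains an ellipsoid whose dilate by $n$ about its center contains $K$ (John). If $K=-K$, the ellipsoid can be centered at $0$, and so the polar body satisfies $\Vol(K)\Vol(K^\circ)=\Omega_n(1)$.
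\item[(F3)] If $\cg(K)=0$, then $-K\subseteq nK$ (Minkowski--Radon) and $\Vol(K\cap-K)\ge2^{-n}\Vol(K)$ (Milman and Pajor \cite{MP}).
\item[(F4)] If $K\subseteq R\B$, the points of $K$ within distance $h$ of $\partial K$ have volume at most $h$ times the surface area of $K$, and hence $O_n(hR^{n-1})$.
\end{enumerate}

\subsection{The center-of-gravity method}\label{sec:cg}

All our algorithms choose $x_t$ by the reduction of \cite{GGKMPS}. Start from the knowledge set $K_1=\B$. In round $t$, let $p_t=\cg(K_t)$ and pick $x_t\in\BR_t(p_t)$. If $z_t=x_t$, keep $K_{t+1}=K_t$. Otherwise make a \emph{cut}:
\[
K_{t+1}=K_t\cap\{w:\bkt{z_t-x_t}{w-p_t}\ge0\}.
\]
Since $\bkt{z_t-x_t}{p_t}\le0\le\bkt{z_t-x_t}{w^*}$, every $K_t$ is a convex body containing both $0$ and $w^*$. Let $k_t$ be the number of cuts before round $t$, let $u_t$ be a unit vector along which $K_t$ has minimum width, and put
\[
\tau_t=\min\big(1,\,2d\,e^{-k_t/(3d)}\big),\qquad
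g_t=\max_{w\in K_t}\bkt{z_t-x_t}{w}.
\]
The learner knows $g_t$ at the end of the round, and
\begin{equation}\label{eq:gain}
\bkt{y-x_t}{w^*}\le\bkt{z_t-x_t}{w^*}\le g_t\qquad\text{for all }y\in L_t .
\end{equation}
Part (b) of the next lemma uses the potential $\Vol(K_t+r\B)$ in the same way as \cite{LPS,GGKMPS}.

\begin{lemma}\label{lem:cg}
However the rest of each list is chosen:
\begin{enumerate}
\item[(a)] $\abs{\bkt{w^*}{u_t}}\le\tau_t$ in every round;
\item[(b)] for each $\eps\in(0,1]$, at most $C^d\log(2/\eps)$ rounds have $g_t\ge\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (F1), $\Vol(K_t)\le e^{-k_t/3}\kappa_d$. The ellipsoid in (F2) therefore has a semi-axis of length at most $e^{-k_t/(3d)}$, and the minimum width of $K_t$ is at most $2d$ times this. Now use $0,w^*\in K_t$.

(b) Put $r=\eps/(10d)$ and consider a round with $g_t\ge\eps$. Let $v$ be the unit vector along $z_t-x_t$, and let $K=K_t-p_t$ and $S=K\cap-K$. Take a maximal family of disjoint translates of $S/2$ centered in $K$. They lie in $\frac32K$, so by (F3) there are at most $6^d$ of them. The corresponding translates of $S$ cover $K$. Hence $\Vol(K+r\B)\le6^d\,\Vol(S+r\B)$.

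Because $\bkt{v}{p_t}\le0$ and $\norm{z_t-x_t}\le2$, some $w\in K$ has $\bkt wv\ge\eps/2$. By (F3), $w/d\in S$. So $h=\max_{y\in S}\bkt yv$ is at least $5r$. Choose $y\in S$ with $\bkt yv=-h$. The set $\frac23y+\frac13(S+r\B)$ lies in $K+r\B$, and on it $\bkt{\cdot}{v}\le(r-h)/3<-r$. It is therefore disjoint from $K_{t+1}-p_t+r\B$, which gives
\[
\Vol(K_{t+1}+r\B)\le(1-18^{-d})\,\Vol(K_t+r\B).
\]
This potential never increases and stays between $r^d\kappa_d$ and $2^d\kappa_d$. There are thus at most $18^dd\log(2/r)$ such rounds.
\end{proof}

\section{From Cone Projections to Exploration}\label{sec:sampler}

In this section $n\ge4$. Given a finite set $V\subseteq\R^n$, we want to sample a $v\in V$ with $\bkt vw>0$ without knowing $w$. Write $\Pi_\Gamma$ for the Euclidean projection onto a closed convex cone $\Gamma$.

\begin{lemma}\label{lem:proj}
For $\nu\in\Gamma$, $w,\xi\in\R^n$ and $s_1,s_2>0$,
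\[
\bkt{\Pi_\Gamma(s_1\nu+s_2w+\xi)}{w}\ge s_1\bkt\nu w-\frac{\norm\xi^2}{4s_2}.
\]
\end{lemma}

\begin{proof}
Let $G=s_1\nu+s_2w+\xi$ and $y=s_1\nu-\Pi_\Gamma G$. Since $s_1\nu\in\Gamma$, the optimality condition for the projection gives
$0\ge\bkt{G-\Pi_\Gamma G}{y}=\bkt{y+s_2w+\xi}{y}$.
Hence $s_2\bkt wy\le-\norm y^2-\bkt\xi y\le\norm\xi^2/4$.
\end{proof}

The two free parameters $s_1,s_2$ are the source of the exponent $n-2$ below. For a unit vector $u$ and $\sigma\in(0,1]$, define the cylinder
\[
Z_\sigma=\{y+hu:\ y\perp u,\ \norm y\le5,\ \abs h\le5\sigma\},\qquad
\Vol(Z_\sigma)=2\cdot5^n\kappa_{n-1}\sigma .
\]

\begin{lemma}\label{lem:cyl}
Let $\nu\in\Gamma$ and $w$ be unit vectors with $\bkt\nu w\ge\alpha>0$ and $\abs{\bkt\nu u},\abs{\bkt wu}\le\sigma$. If $G$ is uniform in $Z_\sigma$, then
\[
\Pr\big[\bkt{\Pi_\Gamma G}{w}>0\big]\ge\frac{c^n\alpha^{(n-2)/2}}{\max(\sigma,\sqrt\alpha)}.
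\]
\end{lemma}

\begin{proof}
In any $m$-dimensional subspace, the set $\{\xi:\norm\xi\le\rho,\ \abs{\bkt\xi u}\le\sigma\}$ contains an ellipsoid of volume $\kappa_m\rho^{m-1}\min(\rho,\sigma)$.

Suppose that $\bkt\nu w\le1/2$. Consider the points $s_1\nu+s_2w+\xi$ with $s_1,s_2\in[1,2]$, where $\xi$ is orthogonal to $\nu$ and $w$, $\norm\xi\le\sqrt\alpha$ and $\abs{\bkt\xi u}\le\sigma$. They lie in $Z_\sigma$, and by Lemma~\ref{lem:proj} their projections have positive inner product with $w$. The parallelogram spanned by $\nu$ and $w$ has area at least $1/2$, so these points have volume at least
\[
\tfrac12\kappa_{n-2}\,\alpha^{(n-3)/2}\min(\sqrt\alpha,\sigma)
=\tfrac12\kappa_{n-2}\,\sigma\cdot\frac{\alpha^{(n-2)/2}}{\max(\sigma,\sqrt\alpha)}.
\]
If $\bkt\nu w>1/2$, use instead the points $\nu+w+\xi$ with $\norm\xi\le1$ and $\abs{\bkt\xi u}\le\sigma$. They have the same two properties and volume at least $\kappa_n\sigma$, while the last fraction in the display is at most $1$. In both cases we conclude by dividing by $\Vol(Z_\sigma)$, using $\kappa_{n-2}/\kappa_{n-1}\ge1/2$ and $\kappa_n/\kappa_{n-1}\ge2/n$.
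\end{proof}

The lemma gains when both $w$ and $\nu$ are close to $u^\perp$. A change of coordinates lets us gain when this is known only for $w$.

\begin{theorem}\label{thm:sampler}
Given a nonempty finite set $V$ in the unit ball of $\R^n$, a unit vector $u$ and $\tau\in(0,1]$, there is a distribution $\mu(V,u,\tau)$ on $V$ with the following property. For every unit vector $w$ with $\abs{\bkt wu}\le\tau$ and every $0<\delta\le\max_{v\in V}\bkt vw$,
\[
\Pr_{v\sim\mu(V,u,\tau)}\big[\bkt vw>0\big]\ge\frac{c^n\,\delta^{(n-2)/2}}{\max(\tau,\delta)^{1/3}}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=\tau^{1/3}$. Let $\Lambda$ be the linear map that fixes $u^\perp$ and multiplies $u$ by $\sigma^2$, and let $\Gamma$ be the cone generated by $\Lambda V$. Draw $G$ uniformly from $Z_\sigma$ or from $Z_1$, each with probability $1/2$. By Carath\'eodory's theorem, $\Pi_\Gamma G$ lies in the cone generated by $\Lambda V'$ for some nonempty $V'\subseteq V$ with $\abs{V'}\le n$. Take the first such $V'$ in a fixed order and output a uniformly random element of it.

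Put $w'=\Lambda^{-1}w/\norm{\Lambda^{-1}w}$. We have $1\le\norm{\Lambda^{-1}w}\le2$ and $\abs{\bkt{w'}{u}}\le\sigma$. Since $\bkt{\Lambda v}{\Lambda^{-1}w}=\bkt vw$, the event $\bkt{\Pi_\Gamma G}{w'}>0$ implies that some $v\in V'$ has $\bkt vw>0$. At the cost of a factor $n$, it suffices to bound the probability of this event.

Choose $v_0\in V$ with $\bkt{v_0}{w}\ge\delta$ and let $\nu=\Lambda v_0/\norm{\Lambda v_0}$. Then $\bkt{\nu}{w'}\ge\delta/(2\norm{\Lambda v_0})\ge\delta/2$.

\emph{Case 1: $\norm{\Lambda v_0}\ge\sigma$.} Then $\abs{\bkt\nu u}\le\sigma$. Apply Lemma~\ref{lem:cyl} to $Z_\sigma$ with $\alpha=\delta/2$, and note that $\max(\sigma,\sqrt\alpha)\le\max(\tau,\delta)^{1/3}$.

\emph{Case 2: $\norm{\Lambda v_0}<\sigma$.} Apply Lemma~\ref{lem:cyl} to $Z_1$ with $\alpha=\delta/(2\sigma)$. As $n\ge4$, we have $\alpha^{(n-2)/2}\ge(\delta/2)^{(n-2)/2}/\sigma$.
\end{proof}

\section{Designing an Optimal Randomized Algorithm}\label{sec:rand}

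Let $d\ge4$. A \emph{probe with shift} $\eps\in[0,1]$ is a random action generated as follows. Draw a uniformly random unit vector $a$, form the set
\[
V=\{(x-x_t-\eps a)/3:\ x\in\X_t\},
\]
sample from $\mu(V,u_t,\tau_t)$, and return the corresponding $x$. The shift makes the probe look for improvements of size about $\eps$ or more.

Our list consists of the action $x_t$ of Section~\ref{sec:cg} and $H-1$ independent draws. Each draw is one of the following, with probability $1/3$ each:
\begin{enumerate}
\item a probe with shift $\eps_J$, where $\Pr[J=j]=\frac1{(j+1)(j+2)}$ for $j\ge0$, $\eps_0=0$, and $\eps_j=2^{-j}$ for $j\ge1$;
\item a uniformly random element of $\X_t$;
\item the action corresponding to a sample from $\mu\big(\{(x,1)/2:x\in\X_t\},(u_t,0),\tau_t\big)$ in $\R^{d+1}$.
\end{enumerate}
The first kind alone suffices when $H=2$ and $A=\infty$. The other two give the optimal dependence on $A$ and $H$.

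\subsection{Charging losses to cuts}

Rounds with $\delta_t=0$ cost nothing, and we omit them from all sums in this section. We give every other round a type, a weight $\omega_t$ and a set of \emph{good} actions.
\begin{itemize}
\item The round has \emph{type $0$} if $\delta_t\le\tau_t$. Then $\omega_t=\tau_t^{1/3}$, and $y$ is good if $\bkt{y-x_t}{w^*}>0$.
\item It has \emph{type $j\ge1$} if $\delta_t>\tau_t$ and $2^{1-j}<\delta_t\le2^{2-j}$. Then $\omega_t=j^22^{-j/3}$, and $y$ is good if $\bkt{y-x_t}{w^*}\ge2^{-j-1}$.
\end{itemize}
These are determined before the list is drawn, and in both cases
\begin{equation}\label{eq:weight}
\max(\tau_t,\delta_t)\le4\omega_t^3 .
\end{equation}
Let $\Pr_t$ and $\E_t$ be conditional on the past and on $\X_t$. Let $\pi_t$ be the conditional probability that a single draw is good, and $q_t$ the conditional probability that the list contains a good action. Then
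\begin{equation}\label{eq:q}
q_t=1-(1-\pi_t)^{H-1}\ge\max\big(\pi_t,\ \tfrac14\min(1,H\pi_t)\big).
\end{equation}

\begin{lemma}\label{lem:round}
We have $\pi_t\ge c^d\delta_t^\beta/\omega_t$, $\ \pi_t\ge1/(3A)$, and $\E_t\big[\ell_t^{(d-1)/2}\big]\le C^d\omega_t/H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cg}(a), Theorem~\ref{thm:sampler} applies with $w=w^*$. In a round of type $0$, use it for the probe with shift $0$, with $\delta=\delta_t/3$.

In a round of type $j\ge1$, with probability at least $c^d/j^2$ the draw is a probe with $J=j$ and $\bkt{a}{w^*}\ge1/2$. Given this, $\max_{v\in V}\bkt{v}{w^*}\ge(\delta_t-2^{-j})/3\ge\delta_t/6$, and every $v\in V$ with $\bkt{v}{w^*}>0$ corresponds to a good action. Theorem~\ref{thm:sampler} finds one with probability at least $c^d\delta_t^\beta2^{j/3}$. This proves the first claim. The second holds because an optimal action is good.

For the third, let $0<\lambda<\delta_t$ and $\theta=\max_{x\in\X_t}\bkt{x}{w^*}-\lambda\in[-3,1]$. Consider the unit vector $w=(w^*,-\theta)/\sqrt{1+\theta^2}$, which satisfies $\abs{\bkt{w}{(u_t,0)}}\le\tau_t$. Its inner product with $(x,1)/2$ is positive exactly when $x$ has loss less than $\lambda$, and is at least $\lambda/7$ when $x$ is optimal. By Theorem~\ref{thm:sampler} with $n=d+1$ and \eqref{eq:weight}, each draw has loss less than $\lambda$ with probability at least $c^d\lambda^{(d-1)/2}/\omega_t$. Hence
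\[
{\Pr}_t[\ell_t>\lambda]\le\exp\big(-c^dH\lambda^{(d-1)/2}/\omega_t\big).
\]
This also holds for $\lambda\ge\delta_t$, where the left side is $0$. Integrating gives the claim.
\end{proof}

\begin{lemma}\label{lem:budget}
For every $s>0$, $\ \E\sum_tq_t\omega_t^s$ is bounded by a function of $d$ and $s$ alone. For $s\in[2/3,1]$ it is at most $C^d$.
\end{lemma}

\begin{proof}
Call a round successful if its list contains a good action. The quantity to be bounded is the expected sum of $\omega_t^s$ over successful rounds. By \eqref{eq:gain}, a successful round produces a cut, so each value of $k_t$ occurs in at most one of them. A successful round of type $j\ge1$ has $g_t\ge2^{-j-1}$, so by Lemma~\ref{lem:cg}(b) there are at most $C^dj$ of these. In every run, the sum is therefore at most
\[
\sum_{k\ge0}\big(2d\,e^{-k/(3d)}\big)^{s/3}+C^d\sum_{j\ge1}j\,\big(j^22^{-j/3}\big)^s.\qedhere
\]
\end{proof}

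\begin{theorem}\label{thm:moment}
For all $d\ge4$, $H\ge2$ and $T\ge1$, the algorithm satisfies $\E\sum_{t\le T}\delta_t^{(d-2)/2}\le C^d$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} and \eqref{eq:q} give $\delta_t^\beta\le C^dq_t\omega_t$. Apply Lemma~\ref{lem:budget} with $s=1$.
\end{proof}

For $d=4$ this already says that the regret is bounded.

\subsection{Regret bounds}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:all}]
Note that $\beta\ge1$, that $1-1/\beta=(d-4)/(d-2)$, and that $(C^d)^{1/\beta}$ is bounded by an absolute constant. Call a round \emph{light} if $H\pi_t\le1$ and \emph{heavy} otherwise. This too is determined before the list is drawn.

\emph{Light rounds.} Here $\pi_t\le4q_t/H$ by \eqref{eq:q}. Lemmas~\ref{lem:round} and~\ref{lem:budget}, followed by H\"older's inequality, give
\begin{equation}\label{eq:light}
\E\sum_{\text{light}}\delta_t^\beta\le\frac{C^d}{H},\qquad
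\E\sum_{\text{light}}\delta_t\le CT^{1-1/\beta}H^{-1/\beta}=C\,\frac{(HT)^{1-1/\beta}}{H}.
\end{equation}
If $A$ is finite, then $\pi_t\ge1/(3A)$ also gives
\[
\delta_t\le C(\pi_t\omega_t)^{1/\beta}\le CA^{1-1/\beta}\pi_t\omega_t^{1/\beta}\le C\,\frac{A^{1-1/\beta}}{H}\,q_t\omega_t^{1/\beta}.
\]
Using Lemma~\ref{lem:budget} with $s=1/\beta$ and taking the better of the two bounds,
\[
\E\sum_{\text{light}}\ell_t\le\E\sum_{\text{light}}\delta_t=O_d\big(\min(A,HT)^{1-1/\beta}/H\big).
\]

\emph{Heavy rounds.} Here $q_t\ge1/4$, so Lemma~\ref{lem:budget} bounds $\E\sum_{\text{heavy}}\omega_t^s$ for every $s>0$. With $s=3$, \eqref{eq:weight} gives $\E\sum_{\text{heavy}}\delta_t=O_d(1)$. Lemma~\ref{lem:round} and Jensen's inequality give $\E_t\ell_t\le C(\omega_t/H)^{2/(d-1)}$, so $\E\sum_{\text{heavy}}\ell_t=O_d(H^{-2/(d-1)})$. This proves both upper bounds in Theorem~\ref{thm:all}.

\emph{Absolute constants.} Let $s=(d-2)/(d-1)\in[2/3,1]$. Jensen's inequality also gives $\E_t\ell_t^\beta\le C^d(\omega_t/H)^s$. Summing over heavy rounds and adding \eqref{eq:light}, we get $\E\sum_t\ell_t^\beta\le C^dH^{-s}$. By H\"older's inequality,
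\[
\E\sum_t\ell_t\le CT^{1-1/\beta}H^{-2/(d-1)}
=C\,T(HT)^{-2/(d-2)}\cdot H^{2/((d-1)(d-2))}.
\]
The last factor is at most $2^{16/3}$ when $H\le2^{d^2}$.
\end{proof}

\section{Deterministic algorithms and Macbeath regions}\label{sec:det}

In this section we prove the upper bounds in Theorem~\ref{thm:det}. The list is $\{x_t,y_t\}$, with $x_t$ as in Section~\ref{sec:cg}, and we bound the larger regret $\sum_t\delta_t$.

\subsection{An \texorpdfstring{$O(\log T)$}{O(log T)}-regret algorithm in dimension four}

The following lemma is a standard use of pessimistic estimators \cite{Rag}.

\begin{lemma}\label{lem:derand}
Let $I$ be a finite set with weights $\theta_i>0$ summing to at most $1$. In each round $t$ we are shown a distribution on a finite set of options and, for each $i\in I$, a set $O_{t,i}$ of options, whose probability we denote by $r_{t,i}$. There is a deterministic online rule for choosing one option per round such that
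\[
\sum_tr_{t,i}\le2\big(N_i+\log(1/\theta_i)\big)\qquad\text{for all }i\in I,
\]
where $N_i$ is the number of rounds in which the chosen option lies in $O_{t,i}$.
\end{lemma}

\begin{proof}
Consider the potential $\sum_i\theta_i\exp(\frac12\sum_tr_{t,i})2^{-N_i}$ over the rounds played so far. A random option multiplies the $i$-th term by $e^{r_{t,i}/2}(1-r_{t,i}/2)\le1$ in expectation. So some option does not increase the potential, and we choose it. Every term then stays at most $1$.
\end{proof}

\begin{theorem}\label{thm:det4}
For $d=4$ and $T\ge2$, there is a deterministic algorithm with lists of size two and regret $O(\log T)$.
\end{theorem}

\begin{proof}
Let $\eps=1/T$, and let $I$ be an $\eps/8$-net of the unit sphere of size $T^{O(1)}$, with uniform weights. Choose $y_t\in\X_t$ by Lemma~\ref{lem:derand}. The distribution is that of a probe with shift $\eps$, with $\tau_t$ replaced by $1$, and $O_{t,w}=\{y\in\X_t:\bkt{y-x_t}{w}\ge\eps/2\}$. As in Lemma~\ref{lem:round}, Theorem~\ref{thm:sampler} gives $r_{t,w}\ge c\,\delta_t(w)$ whenever $\delta_t(w)\ge2\eps$.

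Let $w\in I$ be within $\eps/8$ of $w^*$. If $y_t\in O_{t,w}$, then $g_t\ge\eps/4$ by \eqref{eq:gain}. So $N_w=O(\log T)$ by Lemma~\ref{lem:cg}(b), and
$\sum_t\delta_t\le3\eps T+C\sum_tr_{t,w}=O(\log T)$.
\end{proof}

\subsection{Packing Macbeath regions}

Call a closed convex cone $\Gamma\subseteq\R^d$ \emph{acute} if any two of its vectors have nonnegative inner product. Its dual is $\Gamma^*=\{y:\bkt yw\ge0\text{ for all }w\in\Gamma\}$. The \emph{depth} of $w\in\Gamma$ is its distance to $\partial\Gamma$, which equals $\min\{\bkt yw:y\in\Gamma^*,\norm y=1\}$. For $w$ in the interior of $\Gamma$, put
\[
M_\Gamma(w)=\{\xi:\ w+\xi\in\Gamma\text{ and }w-\xi\in\Gamma\}.
\]
The set $w+M_\Gamma(w)$ is the \emph{Macbeath region} of $w$. If $\Gamma$ is acute and $\norm w=1$, then $\bkt{w+\xi}{w-\xi}\ge0$ shows that $M_\Gamma(w)\subseteq\B$.

\begin{lemma}\label{lem:packing}
Let $\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_m$ be acute cones, let $w_1,\dots,w_m$ be unit vectors, and let $\eps,v>0$. Suppose that for each $i\ge1$,
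\[
w_i+\eps\B\subseteq\Gamma_i,\qquad
v\le\Vol(M_{\Gamma_i}(w_i))\le\Vol(M_{\Gamma_0}(w_i))\le2v,\qquad
w_i\notin\Gamma_j\ \text{ for all }j>i .
\]
Then $m=O_d\big(\min(v\eps^{1-d},\,v^{2/d-1})\big)$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_0$ and $M_i=M_\Gamma(w_i)$, and write $x\preceq x'$ for $x'-x\in\Gamma$. Thus $M_i=\{\xi:-w_i\preceq\xi\preceq w_i\}$.

\emph{Disjointness.} We first claim that a symmetric convex body $M'\subseteq M_j$ with at least half the volume of $M_j$ contains $M_j/(2d)$. Otherwise there is a linear functional $f$, with maximum $1$ on $M_j$ attained at a point $\xi$, such that $\abs f\le\lambda<1/(2d)$ on $M'$. The set $\lambda\xi+(1-\lambda)(M_j\cap\{f>0\})$ and its negative are disjoint subsets of $M_j\setminus M'$. Their total volume is $(1-\lambda)^d\Vol(M_j)>\frac12\Vol(M_j)$, a contradiction.

Apply the claim to $M'=M_{\Gamma_j}(w_j)$. For $i<j$ we have $w_i\notin\Gamma_j$, so $w_i-w_j\notin M_j/(2d)$. Let $\eta=1/(5d)$ and $P_i=w_i+\eta M_i$. If $P_i$ met $P_j$, we would have $(1-\eta)w_i\preceq(1+\eta)w_j$ and $(1-\eta)w_j\preceq(1+\eta)w_i$. This would give $w_i-w_j\in\frac{2\eta}{1-\eta}M_j\subseteq M_j/(2d)$. So the sets $P_i$ are pairwise disjoint, and each has volume at least $\eta^dv$.

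\emph{Shallow points.} If $w_i$ has depth at most $h$ in $\Gamma$, then $P_i$ consists of points of $\Gamma\cap2\B$ of depth at most $2h$. By (F4), there are $O_d(h/v)$ such indices.

\emph{Deep points.} Now consider the indices for which $w_i$ has depth at least $h$. The set $D_i=\{y\in\Gamma^*:\bkt{y}{w_i}=1\}$ is a $(d-1)$-dimensional convex body in $\frac1h\B$ that generates $\Gamma^*$. The polar $M_i^\circ$ is the convex hull of $D_i\cup-D_i$. Let $b_i$ be the centroid of $D_i$. By (F3) in dimension $d-1$,
\begin{equation}\label{eq:dual}
d\,b_i-y'\in\Gamma^*\qquad\text{for all }y'\in D_i .
\end{equation}
Hence $d\,b_i+M_i^\circ\subseteq\Gamma^*$. Put $U_i=b_i+M_i^\circ/(2d)$, which has volume $\Omega_d(1/v)$ by (F2). Every $y\in U_i$ satisfies
\[
y-b_i/2\in\Gamma^*,\qquad\bkt{y}{w_i}\le2,\qquad\norm y\le2/h .
\]
So $y$ lies in $\Gamma^*\cap\frac2h\B$ within distance $2$ of $\partial\Gamma^*$. By (F4), the union of the $U_i$ has volume $O_d(h^{1-d})$.

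The sets $U_i$ have bounded overlap. Indeed, if $y\in U_i\cap U_j$, then by \eqref{eq:dual} every $y'\in D_i$ satisfies
\[
\bkt{y'}{w_j}\le d\bkt{b_i}{w_j}\le2d\bkt{y}{w_j}\le4d .
\]
This means that $w_j\preceq4d\,w_i$, and so $P_j\subseteq8d\,M_i$. As the $P_j$ are disjoint, for each $i$ this holds for at most $2(8d/\eta)^d$ indices $j$. There are therefore $O_d(vh^{1-d})$ points of depth at least $h$.

All the $w_i$ have depth at least $\eps$, so $m=O_d(v\eps^{1-d})$. Adding the shallow and deep counts with $h=v^{2/d}$ gives $m=O_d(v^{2/d-1})$.
\end{proof}

\subsection{Optimal algorithms in the other dimensions}

Let $d\ge3$. The algorithm works at the scales $\eps=\frac14,\frac18,\dots,\eps_{\min}$ and gives each scale a share $\gamma_\eps\in(0,1]$, with $\sum_\eps\gamma_\eps=O(1)$. We choose these parameters at the end. Let $W_\eps$ be an $\eps$-net of the unit sphere with at most $(3/\eps)^d$ points. Fix a set of $O_d(1)$ unit vectors, called \emph{axes}, such that every unit vector is within angle $30^\circ$ of an axis.

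\paragraph{Queues.} For each scale $\eps$ and axis $a$ we maintain an acute cone $\Gamma^{\eps,a}$, initially the set of vectors within angle $45^\circ$ of $a$. For an integer $i$, the \emph{queue} $Q=(\eps,a,i)$ holds the points $w\in W_\eps$ with
\[
w+\eps\B\subseteq\Gamma^{\eps,a}\qquad\text{and}\qquad
2^i\eps^{d/2}\le\Vol(M_{\Gamma^{\eps,a}}(w))<2^{i+1}\eps^{d/2}.
\]
These volumes lie between $\kappa_d\eps^d$ and $\kappa_d$, so we need only the queues with $2^{\abs i}=O_d(\eps^{-d/2})$. The cones will only shrink, so each point belongs to each queue during an interval of rounds. A point $w$ of $Q$ \emph{requests} $Q$ in round $t$ if $\delta_t(w)>10\eps$.

\paragraph{Serving a queue.} To serve $Q=(\eps,a,i)$, select the requesting point $w$ that entered $Q$ earliest, breaking ties in a fixed order, and recommend $y_t\in\BR_t(w)$. If the feedback has $g_t\le\eps$, intersect $\Gamma^{\eps,a}$ with the halfspace
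\begin{equation}\label{eq:update}
\{w':\ \bkt{y_t-x_t}{w'}\le10\eps\bkt{a}{w'}\}.
\end{equation}
This removes $w$ from the cone. If no point requests $Q$, recommend $y_t=x_t$.

\paragraph{Choosing a queue.} We choose the queue to serve by Lemma~\ref{lem:derand}. Option $Q=(\eps,a,i)$ has probability $\rho_Q=c_d\gamma_\eps2^{-\abs i/8}$, where $c_d>0$ is small enough that these sum to at most $1$. The remaining probability goes to an idle option with $y_t=x_t$. The indices are the pairs $(Q,w)$ with $w\in W_\eps$, and their weights are $\rho_Q/\abs{W_\eps}$. The set $O_{t,(Q,w)}$ is $\{Q\}$ if $w$ requests $Q$ in round $t$, and is empty otherwise.

\begin{lemma}\label{lem:mistakes}
For every scale $\eps$, the number of rounds with $\delta_t>12\eps$ is $O_d(\eps^{-\beta}/\gamma_\eps^2)$.
\end{lemma}

\begin{proof}
Fix $\tilde w\in W_\eps$ within $\eps$ of $w^*$ and an axis $a$ within $30^\circ$ of $\tilde w$. The ball $\tilde w+\eps\B$ starts inside $\Gamma^{\eps,a}$, since $\sin15^\circ>1/4$. It also stays inside. For $w'$ in this ball we have $\bkt{a}{w'}\ge1/2$, and when $g_t\le\eps$, \eqref{eq:gain} gives
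\[
\bkt{y_t-x_t}{w'}\le g_t+2\norm{w'-w^*}\le5\eps,
\]
so $w'$ lies in the halfspace \eqref{eq:update}. Thus $\tilde w$ always belongs to some queue $(\eps,a,i)$, and it requests that queue whenever $\delta_t>12\eps$.

\emph{Served requests.} Fix a queue $Q=(\eps,a,i)$ that $\tilde w$ visits, and let $t_0$ be the first round at whose start $\tilde w$ is in $Q$. Let $t_1<\dots<t_m$ be the rounds in which $\tilde w$ requests $Q$, the queue $Q$ is served, and $g_t\le\eps$. Let $w_l$ be the point selected in round $t_l$. It entered $Q$ no later than $\tilde w$, so it is in $Q$ at the start of both round $t_0$ and round $t_l$. It leaves the cone at the end of round $t_l$. Lemma~\ref{lem:packing} therefore applies with $\Gamma_l$ equal to the cone at the start of round $t_l$ and $v=2^i\eps^{d/2}$. It gives
\[
m=O_d\big(\eps^{-\beta}\min(2^i,\,2^{-i(1-2/d)})\big)=O_d(n_Q),
\qquad\text{where }n_Q=\eps^{-\beta}2^{-\abs i/4}.
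\]
Since $2^{\abs i}=O_d(\eps^{-d/2})$ and $d\ge3$, we have $n_Q=\Omega_d(\eps^{1-3d/8})=\Omega_d(\eps^{-1/8})$. In particular $\log(2/\eps)=O_d(n_Q)$. By Lemma~\ref{lem:cg}(b), the count remains $O_d(n_Q)$ when we include the rounds with $g_t>\eps$.

\emph{All requests.} We have $\log(\abs{W_\eps}/\rho_Q)=O_d(\log(2/\eps)+\log(1/\gamma_\eps))=O_d(n_Q/\gamma_\eps)$. By Lemma~\ref{lem:derand}, the number of rounds in which $\tilde w$ requests $Q$ is
\[
O_d\Big(\frac{n_Q}{\gamma_\eps\rho_Q}\Big)=O_d\big(\eps^{-\beta}2^{-\abs i/8}/\gamma_\eps^2\big).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:detother}
There is a deterministic algorithm with lists of size two whose regret is $O(1)$ for $d\le3$ and $O_d(T^{(d-4)/(d-2)})$ for $d\ge5$.
\end{theorem}

\begin{proof}
If $\delta_t>12\eps_{\min}$, then $12\eps<\delta_t\le24\eps$ for some scale $\eps$. Lemma~\ref{lem:mistakes} gives
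\[
\sum_t\delta_t\le12\eps_{\min}T+O_d\Big(\sum_\eps\eps^{1-\beta}/\gamma_\eps^2\Big).
\]
For $d=3$, take $\eps_{\min}=\Theta(1/T)$ and $\gamma_\eps=\eps^{1/5}$. The last sum is $\sum_\eps\eps^{1/10}=O(1)$. Smaller dimensions embed in $\R^3$.

For $d\ge5$, take $\eps_{\min}=\Theta(T^{-1/\beta})$ and $\gamma_\eps=(\eps_{\min}/\eps)^{1/5}$. The last sum is $\eps_{\min}^{1-\beta}\sum_\eps(\eps/\eps_{\min})^{7/5-\beta}$, which is $O(\eps_{\min}^{1-\beta})$ because $\beta\ge3/2$. Both terms are then $O_d(T^{1-1/\beta})$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

As in the lower bound of \cite{GGKMPS}, the user has a default action, here $0$, which she returns unless the list contains something better. We place the utility vectors on a paraboloid. For $b$ in the unit ball of $\R^{d-2}$ and $r\in(0,1]$, define
\[
w_b=\frac{(1,\ b,\ \norm b^2)}{\sqrt3},\qquad
x_{b,r}=\frac{(r^2-\norm b^2,\ 2b,\ -1)}{\sqrt6}.
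\]
Both lie in the unit ball of $\R^d$, and
\begin{equation}\label{eq:parab}
\bkt{x_{b,r}}{w_{b'}}=\frac{r^2-\norm{b-b'}^2}{\sqrt{18}}.
\end{equation}
So $x_{b,r}$ beats the default exactly when $\norm{b-b'}<r$. In any rounds left over after a construction ends, we take $\X_t=\{0\}$.

\subsection{Randomized algorithms}

\begin{theorem}\label{thm:lb}
For $d\ge4$, $T\ge1$, $H\ge2$ and $A\ge2H$,
\[
R_d(T,H,A)\ge c\left(H^{-2/(d-1)}+\frac{\min(A,HT)^{(d-4)/(d-2)}}{H}\right).
\]
\end{theorem}

\begin{proof}
It suffices to prove each term separately. The unit ball of $\R^n$ contains $N$ points at pairwise distances at least $r=N^{-1/n}$, because the balls of radius $r$ around a maximal such set cover the unit ball.

For the second term, let $N=\min(A-1,2HT)\ge3H/2$, and take such points $b_1,\dots,b_N$ with $n=d-2$. Offer the actions $0,x_{b_1,r},\dots,x_{b_N,r}$ for $m=\max(1,\lfloor N/(2H)\rfloor)\le T$ rounds. Let $w^*=w_{b_i}$ for a uniformly random $i$. The user returns $x_{b_i,r}$ if it is on the list and $0$ otherwise, which is legal by \eqref{eq:parab}.

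Fix the learner's random bits. When all responses are $0$, it lists at most $mH\le2N/3$ actions in these $m$ rounds. So with probability at least $1/3$ it never lists $x_{b_i,r}$, and then it loses at least $r^2/\sqrt{18}$ per round. Since $m\ge N/(4H)$ and $r^2=N^{-1/\beta}$, the expected regret is at least $N^{1-1/\beta}/(51H)$. Finally, $N\ge\min(A,HT)/2$.

For the first term, take $2H$ such points with $n=d-1$ and lift them to the upper unit hemisphere of $\R^d$. Their distances remain at least $r=(2H)^{-1/(d-1)}$. Offer them in a single round, and let $w^*$ be a uniformly random one of them. With probability at least $1/2$ the list misses $w^*$, and then its loss is at least $r^2/2$.
\end{proof}

The regret of the designated actions is at least as large. It is also at least $1$, as one round with $\X_1=\{u,-u\}$ for a unit vector $u$ and a random $w^*\in\X_1$ shows. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:all}. With $H=2$ and $A=\infty$, the same paraboloid instance gives $\E\sum_t\ell_t^s=\Omega_d(T^{1-s/\beta})$ for $0<s<\beta$. So the exponent in Theorem~\ref{thm:moment} cannot be lowered.

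\subsection{Deterministic algorithms in dimension four}

When $d=4$, the instance above costs a constant at every scale $r$. Against a deterministic learner we can collect this constant at logarithmically many scales, moving from fine to coarse. The repeated thinning of candidates resembles the lower bounds for cup games \cite{DR}. The additional difficulty is that the surviving candidates must stay evenly spread, so we hold one candidate in reserve in every region.

\begin{theorem}\label{thm:detlb}
For $d=4$, $H=2$ and $A=\infty$, every deterministic algorithm incurs regret $\Omega(\log T)$ on some instance.
\end{theorem}

\begin{proof}
Let $n=\lfloor\log_{36}T\rfloor$. By Theorem~\ref{thm:lb} we may assume $n\ge1$. A \emph{level-$j$ square} is a cell of the subdivision of $[-\frac12,\frac12]^2$ into $36^j$ equal squares. The user always returns $0$. We maintain a set of \emph{candidates} $b$ such that all responses so far are legal for $w^*=w_b$. The \emph{score} of $b$ is the regret so far under $w_b$. Initially the candidates are the centers of the level-$(n+1)$ squares.

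We run stages $j=n,n-1,\dots,1$. Stage $j$ starts with one candidate in each level-$(j+1)$ square and ends with one in each level-$j$ square. Put $r=6^{-(j+1)}$. Each level-$j$ square $P$ is a $6\times6$ array of smaller squares. Call a candidate of highest score in $P$ its \emph{reserve}. Choose one of the smaller squares that does not touch $\partial P$ and whose column differs from that of the reserve by at least two. (Column $2$ or column $5$ will do.) Let $b_P$ be its candidate. Then $b_P$ is at distance at least $r$ from the reserve of $P$ and from every other level-$j$ square.

Offer the action $0$ and all the actions $x_{b_P,r}$ for $36^j/4$ rounds. By \eqref{eq:parab}, the response $0$ is legal for every reserve. It is also legal for $b_P$ if $x_{b_P,r}$ is never listed during the stage, which is the case for at least half of the squares $P$. For these squares, the score of $b_P$ grows by at least
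\[
\Delta=\frac{36^j}{4}\cdot\frac{r^2}{\sqrt{18}}=\frac1{144\sqrt{18}}.
\]
In each such square, keep whichever of $b_P$ and the reserve now has the higher score. In every other square, keep the reserve.

Let $S_{\max}$, $S_P$ and $\bar S$ be the score of the reserve, the score of $b_P$ and the mean score in $P$, all at the start of the stage. Scores never decrease, so the candidate we keep has score at least $S_{\max}\ge\bar S$. If $x_{b_P,r}$ was never listed, it has score at least
\[
\max(S_{\max},\,S_P+\Delta)\ge\frac{35S_{\max}+S_P+\Delta}{36}\ge\bar S+\frac{\Delta}{36}.
\]
The mean score of all candidates therefore grows by at least $\Delta/72$ in each stage.

The stages take $\sum_{j=1}^n36^j/4\le T$ rounds, and at the end some candidate $b$ has score at least $n\Delta/72$. Since the learner is deterministic, fixing $w^*=w_b$ and these action sets in advance reproduces the same run.
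\end{proof}

Theorem~\ref{thm:det} follows from Theorems~\ref{thm:det4}, \ref{thm:detother}, \ref{thm:lb} and~\ref{thm:detlb}.

\end{document}
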